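# Overfitting With Halfspaces Under Gaussian Marginals: An Exact Constant and a Computational Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardness reductions for agnostic learning, positive-reliable learning and fairness auditing use a null distribution whose labels are independent of its Gaussian features. We ask how good the best halfspace looks on a finite sample from this distribution, and whether that halfspace can be found. For $n$ examples in dimension $d$, with $d\to\infty$ and $n/d\to\infty$, we prove that the smallest training error is $\frac12-(\kappa+o(1))\sqrt{d/n}$, where
$$\kappa=\frac1{\sqrt{2\pi}}+\frac{\sqrt\pi}{4}+\frac{\ln(1+\sqrt2)}{2\sqrt\pi}\approx1.0907 .$$
This determines the constant in the Rademacher complexity of Gaussian halfspaces, answering a question of Abbara, Aubin, Krzakala and Zdeborová. We also give a polynomial-time algorithm that approaches this value. When the threshold $t$ is prescribed, the algorithm remains optimal exactly for $|t|\le t_*$, where $t_*\approx2.04$ is an explicit algebraic number. Beyond $t_*$, in particular for subgroups smaller than about 2% of the population, every stable algorithm falls short of the optimum, by a factor that diverges with $|t|$.

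## 1 Introduction

A halfspace is a set $\{x\in\mathbb R^d:\langle u,x\rangle>t\}$ with $u\in\mathbb S^{d-1}$, and it is *homogeneous* if $t=0$. Under the standard Gaussian it contains a fraction $\mu_t=\Phi(-t)$ of the population. Huang and Juba [HJ26] study three problems about halfspaces: agnostic learning, positive-reliable learning and fairness auditing. They show that, under LWE, each is hard because a planted distribution cannot be told apart from a *null hypothesis* with independent labels. They close by asking how much harder general halfspaces are than homogeneous ones, and they suggest that large thresholds should be harder.

In this work, we look at the null hypothesis itself. No halfspace has any advantage on the null distribution, but some halfspace has one on every finite sample. We determine how large this advantage is, and how the ability to find it depends on the threshold. Throughout, $d\to\infty$ and $n/d\to\infty$, the latter arbitrarily slowly.

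### 1.1 The Spurious Advantage of Halfspaces

**Problem 1 (Spurious Advantage).** Fix $t\in\mathbb R$. Let $S=(x_i,y_i)_{i\le n}$ be i.i.d., with $x_i\sim\mathcal N(0,I_d)$ and $y_i$ independent of $x_i$. The law of $y$ is fixed and bounded, has no atom at $0$, and satisfies $\mathbb Ey^2=1$. Determine the limit of $\sup_{u\in\mathbb S^{d-1}}H(u)$, where
$$H(u)=\frac1{\sqrt{nd}}\sum_{i=1}^n y_i\big(\mathbb 1[\langle u,x_i\rangle>t]-\mu_t\big).$$

For uniform $\pm1$ labels, $H$ governs the empirical versions of all three objectives in [HJ26]. Indeed, the mean label is $O_P(n^{-1/2})$, and the empirical masses of halfspaces converge uniformly. Hence, uniformly in $u$ and up to $o_P(\sqrt{d/n})$,
$$\text{error}=\frac12-H(u)\sqrt{\frac dn},\qquad \text{precision}=\frac12+\frac{H(u)}{2\mu_t}\sqrt{\frac dn},\qquad \text{unfairness}=\frac{|H(u)|}2\sqrt{\frac dn}.$$
For $y\equiv1$, $H$ measures the halfspace discrepancy of a Gaussian sample.

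**Prior Work on Problem 1:** VC theory gives $\sup H=O_P(1)$. For $t=0$ this is the perceptron above capacity, which Gardner and Derrida [GD88] studied by the replica method. Abbara et al. [AAKZ20] related that problem to Rademacher complexity. They observed that the replica symmetric solution has the wrong order for large $n/d$, and asked whether the constant can be computed exactly (see also [Aub21, §7.4.2]). The case $y\equiv1$ is the null model of projection pursuit [DF84, BKN18]. A recent preprint [OAI26] proves a variational formula for the free energy of perceptrons with bounded continuous potentials at fixed $n/d$. We know of no earlier determination of the constant.

### 1.2 Finding a Spurious Halfspace

**Problem 2 (Efficient Overfitting).** Given $S$ and $t$, output $u\in\mathbb S^{d-1}$ in polynomial time with $H(u)$ as large as possible. For which $t$ can the supremum be approached?

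In auditing terms, the task is to make a perfectly fair rule look as unfair as possible on a subgroup of prescribed size. Our lower bound concerns the following class, a version for samples of the overlap concentration property in [HS23].

**Definition 3 (Stable Algorithm).** For $\theta\in[0,1]$, let $S^\theta$ keep the first $\lfloor\theta n\rfloor$ examples of $S$ and redraw the others. An algorithm $\mathcal A$ with outputs in $\mathbb S^{d-1}$ is *stable* if there is a continuous function $\chi$ on $[0,1]$ such that, for every $\theta$,
$$\langle\mathcal A(S),\mathcal A(S^\theta)\rangle\to\chi(\theta)\quad\text{in probability}.$$
The two runs share their internal randomness.

For example, normalizing $\sum_iy_ix_i$ is stable, with $\chi(\theta)=\theta$. The definition does not restrict running time.

**Prior Work on Problem 2:** At fixed $n/d$, Montanari and Zhou [MZ24] describe the values reached by message passing through a stochastic control problem. Huang, Sellke and Sun [HSS26] characterize the projections that Lipschitz algorithms can attain. To our knowledge, these general characterizations have not been used to decide whether the best halfspace is attainable, and the dependence of this question on $t$ has not been considered.

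### 1.3 Our Results

Define $\xi=\xi_t$ on $[-1,1]$ by $\xi(0)=0$ and
$$\xi'(q)=\frac{\exp(-t^2/(1+q))}{2\pi\sqrt{1-q^2}}.\tag{1}$$
Let $\hat q$ be the unique root of $q\xi''(q)=\xi'(q)$ in $(0,1)$, and put $b(q)=\xi''(\max(q,\hat q))$. Let $\mathcal Z$ be the set of positive, nonincreasing, concave functions on $[0,1)$. Set
$$\mathcal P_\xi(\zeta)=\frac12\Big(\xi'(0)\zeta(0)+\int_0^1\Big(\xi''\zeta+\frac1\zeta\Big)dq\Big),$$
$$\mathsf{OPT}(t)=\inf_{\zeta\in\mathcal Z}\mathcal P_\xi(\zeta),\qquad \mathsf{ALG}(t)=\int_0^1\sqrt{b(q)}\,dq .$$

**Theorem 4 (Exact Constant).** We have $\mathsf{OPT}(0)=\mathsf{ALG}(0)=\kappa$, and for $t=0$, $\sup_uH(u)\to\kappa$ in $L^2$. The limit is unchanged if the supremum also ranges over all thresholds, or if $H$ is replaced by $|H|$.

In particular:

- The Rademacher complexity of $\pm1$-valued Gaussian halfspaces is $(2\kappa+o(1))\sqrt{d/n}$.
- The Tukey depth of the origin in a Gaussian sample is $\frac12-(\kappa+o_P(1))\sqrt{d/n}$.
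- A fair coin has empirical unfairness $(\kappa/2+o_P(1))\sqrt{d/n}$ on its worst halfspace subgroup.

The appendix of [HJ26] speaks of excluding advantage $\varepsilon$ in all directions with $O(1/\varepsilon^2)$ null examples. Their reductions only need to test one direction, so they are unaffected. Pushing the training advantage below $\varepsilon$ in all directions takes about $\kappa^2d/\varepsilon^2$ examples.

**Theorem 5 (Statistical and Algorithmic Values).** Fix $t\in\mathbb R$ and $\eta>0$.

- (a) $\sup_uH(u)\to\mathsf{OPT}(t)$ in $L^2$.
- (b) If $\log n=o(d)$, a deterministic, stable, $\mathrm{poly}(n,d)$-time algorithm outputs $u$ with $H(u)\ge\mathsf{ALG}(t)-\eta$ with probability $1-o(1)$.
- (c) Every stable algorithm satisfies $H(\mathcal A(S))\le\mathsf{ALG}(t)+\eta$ with probability $1-o(1)$.

**Theorem 6 (Phase Transition).** Let $q_*\approx0.379$ be the unique root in $(0,1)$ of
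$$R(q)=4q^6-12q^5+7q^4+12q^3+2q^2-1,$$
and let
$$t_*=\sqrt{\frac{(1+q_*)(1-2q_*^2)}{q_*(1-q_*)}}\approx2.04.$$
Then $\mathsf{OPT}(t)=\mathsf{ALG}(t)$ for $|t|\le t_*$, and $\mathsf{OPT}(t)>\mathsf{ALG}(t)$ for $|t|>t_*$. Moreover, $\mathsf{OPT}(t)/\mathsf{ALG}(t)=\Omega(\sqrt{\log|t|})$ as $|t|\to\infty$.

Thus large thresholds are harder, and the difficulty begins at a sharp point. This separation concerns the empirical objective and stable algorithms. It is not a lower bound against all polynomial-time algorithms, and it does not settle the population-level conjecture of [HJ26].

### 1.4 Our Techniques

We first replace $H$ by a Gaussian process, which is a spherical spin glass with covariance $\xi$. Such replacements are known for dense random constraint problems [DMS17, JMSS23]. The two formulas above also come from spin glass theory: $\mathsf{OPT}$ is the ground state formula of Chen and Sen [CS17], and $\mathsf{ALG}$ is the threshold of Huang and Sellke [HS23]. Both were proved for smooth models, whereas here $\xi'(1)=\infty$.

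The values agree exactly when $(\xi'')^{-1/2}$ is concave on $[\hat q,1)$. Our main observation is that this condition can be decided for every $t$. At $t=0$ it holds with no room to spare: the function is convex to the left of $1/\sqrt2$, concave to the right, and $\hat q=1/\sqrt2$. This coincidence gives the closed form for $\kappa$.

Our algorithm combines Subag's Hessian ascent [Sub21] with the idea in [HS23] of revealing the randomness gradually. We implement it directly on the examples, reading them in small batches, and analyze it with a semicircle law that holds at all points simultaneously. The lower bound adapts the uniform concentration argument of [HS23].

## 2 Preliminaries

**Notations:** $\mathbb B$ is the unit ball of $\mathbb R^d$, and $X$ is the matrix with rows $x_i$. Constants $c,C>0$ may depend on $t$, the law of $y$ and fixed accuracy parameters, but not on $n$ or $d$. Running times count real arithmetic, elementary functions and symmetric eigendecompositions. We freely use Gaussian concentration and the inequalities of Dudley, Sudakov, Sudakov–Fernique and Chevet [Ver18].

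**The Covariance:** Let $f(z)=\mathbb 1[z>t]-\mu_t$. For standard Gaussians $g,g'$ with correlation $q$, the $q$-derivative of $\mathbb Ef(g)f(g')$ is their joint density at $(t,t)$, which is (1). Therefore $\xi(q)=\mathbb Ef(g)f(g')$. By the Hermite expansion, $\xi$ is a power series with nonnegative coefficients, and it is not a polynomial. Also,
$$\ell(q):=\frac{\xi''(q)}{\xi'(q)}=\frac q{1-q^2}+\frac{t^2}{(1+q)^2}.\tag2$$
The function $\xi'-q\xi''$ is positive at $0$, strictly decreasing, and negative near $1$. So $\hat q$ is well defined, and $q\ge\hat q$ if and only if $q\ell(q)\ge1$. By (2), $\hat q$ strictly decreases with $|t|$. It equals $1/\sqrt2$ at $t=0$ and $q_*$ at $|t|=t_*$.

**Extension to the Ball:** Put $F(q,z)=\mathbb E_gf(z+\sqrt{1-q}\,g)$. For $m\in\mathbb B$ and a set $I$ of examples, define
$$f_m(x)=F(\|m\|^2,\langle m,x\rangle),\qquad H_I(m)=\frac1{\sqrt{nd}}\sum_{i\in I}y_if_m(x_i).$$
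Then $H_{[n]}$ extends $H$, and we denote it by $H$ too. We have $|f_m|\le1$, $f_0=0$, $\mathbb Ef_m=0$ and $\mathbb Ef_mf_{m'}=\xi(\langle m,m'\rangle)$.

On $q\le Q<1$, every partial derivative of $F$ is bounded, and $\partial_qF=-\frac12\partial_z^2F$. Any such solution $h$ of this equation satisfies $\frac d{dq}\mathbb Eh(q,\sqrt q\,g)^2=\mathbb E(\partial_zh)(q,\sqrt q\,g)^2$, by Gaussian integration by parts. Hence
$$\mathbb E(\partial_zF)(q,\sqrt q\,g)^2=\xi'(q),\qquad \mathbb E(\partial_z^2F)(q,\sqrt q\,g)^2=\xi''(q).\tag3$$

**The Gaussian Model:** Let $G,G_0,G_1,\dots$ be independent centered Gaussian processes on $\mathbb B$ with covariance $\xi(\langle m,m'\rangle)/d$. Write $\mathrm{osc}_\rho(h)=\sup\{|h(m)-h(m')|:\|m-m'\|\le\rho\}$. The next two lemmas are proved in Appendix A.

**Lemma 7 (Equicontinuity).** There is a finite function $\omega$ on $(0,1]$, tending to $0$ at $0$, such that $\mathbb E\,\mathrm{osc}_\rho(G)\le\omega(\rho)$ and $\limsup\mathbb E\,\mathrm{osc}_\rho(H_I)\le\omega(\rho)$ for all deterministic sets $I$ with $|I|\le n$.

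**Lemma 8 (Gaussian Replacement).** Fix $k,r$ and real numbers $c_{lj}$. Let $I_0,\dots,I_k$ be disjoint sets of i.i.d. examples with $|I_l|\le n$ and $|I_l|/n\to\theta_l$. For any nonempty sets $T=T_d\subseteq\mathbb B^r$,
$$\mathbb E\sup_{T}\sum_{l,j}c_{lj}H_{I_l}(m_j)-\mathbb E\sup_{T}\sum_{l,j}c_{lj}\sqrt{\theta_l}\,G_l(m_j)\to0 .$$

Changing one example changes any empirical supremum in these lemmas by $O(1/\sqrt{nd})$. By the Efron–Stein inequality, **all these suprema have variance $O(1/d)$**. Bounds on their means therefore hold in probability as well.

**Fact 9 (Theorem 1 of [CS17]).** Let $\psi$ be a polynomial with nonnegative coefficients, $\psi(0)=0$ and $\psi'(0)>0$. The expected maximum of the centered Gaussian process on $\mathbb S^{d-1}$ with covariance $\psi(\langle u,u'\rangle)/d$ converges to $\min_{\mathcal Z}\mathcal P_\psi$.

In the notation of [CS17], $\zeta(q)=L-\int_0^q\alpha$ and $h^2=\psi'(0)$. Their condition $\zeta(1^-)>0$ does not affect the infimum, since one may add a small constant to $\zeta$. Their deterministic linear term is equivalent to our Gaussian one, by rotation invariance and concentration of the Gaussian norm.

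## 3 Existence of Non-trivial Halfspaces in the Null Hypothesis

In this section we identify the limit of $\sup H$ and compare it with $\mathsf{ALG}(t)$.

**Proposition 10 (Theorem 5(a)).** The infimum defining $\mathsf{OPT}(t)$ is attained, and $\sup_uH(u)\to\mathsf{OPT}(t)$ in $L^2$.

*Proof.* By Lemma 8 and the variance bound, it suffices to study $\mathbb E\sup_uG(u)$. This is bounded, by Lemma 7 and $G(0)=0$.

Let $\xi^{[K]}$ be the truncation of $\xi$ at degree $K$. Split $G$ into independent processes with covariances $\xi^{[K]}/d$ and $(\xi-\xi^{[K]})/d$. The second has increment variances at most
$$d^{-1}\min\big\{4(\xi(1)-\xi^{[K]}(1)),\ \|u-u'\|^{1/2}\big\},$$
by (9) in Appendix A. By Dudley's inequality, its expected supremum tends to $0$ as $K\to\infty$, uniformly in $d$. Fact 9 now gives
$$\lim_d\mathbb E\sup_u G(u)=\lim_K\min_{\mathcal Z}\mathcal P_{\xi^{[K]}}=:V<\infty .$$
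Since $\mathcal P_{\xi^{[K]}}\le\mathcal P_\xi$, we have $V\le\mathsf{OPT}(t)$.

Conversely, let $\zeta_K$ be the minimizers. Both $\zeta_K(0)$ and $\int1/\zeta_K$ are bounded, so $c(1-q)\le\zeta_K(q)\le C$ by monotonicity. By Helly's selection theorem, a subsequence converges pointwise to some $\zeta\in\mathcal Z$. Fatou's lemma gives $\mathcal P_\xi(\zeta)\le V$. ∎

**Proposition 11 (Gap Criterion).** We have $\mathsf{OPT}(t)\ge\mathsf{ALG}(t)$, with equality if and only if $(\xi'')^{-1/2}$ is concave on $[\hat q,1)$.

*Proof.* Let $\zeta\in\mathcal Z$. On $[0,\hat q]$ we have $\xi''\le b$ and $\zeta\le\zeta(0)$. Therefore
$$\xi'(0)\zeta(0)+\int_0^{\hat q}(\xi''-b)\zeta\ \ge\ \zeta(0)\big(\xi'(\hat q)-\hat q\,\xi''(\hat q)\big)=0,$$
with equality when $\zeta$ is constant on $[0,\hat q]$. It follows that
$$\mathcal P_\xi(\zeta)\ge\frac12\int_0^1\Big(b\zeta+\frac1\zeta\Big)\ge\int_0^1\sqrt b .$$
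Equality holds throughout exactly when $\zeta=b^{-1/2}$. As the infimum is attained, $\mathsf{OPT}=\mathsf{ALG}$ if and only if $b^{-1/2}\in\mathcal Z$. This function is constant on $[0,\hat q]$ and decreasing afterwards. So it is concave if and only if it is concave on $[\hat q,1)$. ∎

The criterion is a variant of [CS17, Proposition 2], whose hypothesis of concavity on the whole interval fails for homogeneous halfspaces. The following lemma decides it for every threshold.

**Lemma 12 (Critical Threshold).** The function $\psi=(\xi'')^{-1/2}$ is concave on $[\hat q,1)$ if and only if $|t|\le t_*$.

*Proof.* Differentiating $\psi=(\xi'\ell)^{-1/2}$ twice gives
$$\frac{\psi''}{\psi}=-\frac{2\ell\ell''-3\ell'^2-\ell^4}{4\ell^2}.$$
Put $w=1-q$, $N=1-q^2$ and $A=q+t^2w/(1+q)$. From (2),
$$N\ell=A,\qquad N^2\ell'=2-w^2-2wA,\qquad N^3\ell''=8-12w+4w^3+6w^2A .$$
Substituting, we get $\psi''/\psi=-E_q(A)/(4A^2N^2)$, where
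$$E_q(A)=4A(4-w^3)-3(2-w^2)^2-A^4 .$$
So $\psi''(q)\le0$ if and only if $E_q(A)\ge0$. The threshold enters only through $A$, and $E_q$ is a concave function of $A$. Expanding gives three identities:
$$E_q(q)=3(2q^2-1),\qquad E_q(N/q)=q^{-4}(1-2q^2)R(q),\tag4$$
$$E_q(1+aw)=3+12aw+(12-6a^2)w^2-4(1+a^3)w^3-(3+4a+a^4)w^4.\tag5$$
On $(0,1]$ we have $R'(q)=4q(6q^4-15q^3+7q^2+9q+1)>0$, because $7q^2+9q\ge16q^3$. Also $R(0)<0<R(1/2)$. Thus $q_*$ is well defined and $q_*<1/2$. Recall that $A\ge N/q$ for $q\ge\hat q$, with equality at $\hat q$.

**If $|t|>t_*$**, then $\hat q<q_*$. By (4), $E_q(A)<0$ at $q=\hat q$. Hence $\psi$ is strictly convex near $\hat q$.

**If $|t|\le t_*$**, fix $q\in[\hat q,1)$, so that $q\ge q_*$. By concavity of $E_q$, it suffices to place $A$ between two points at which $E_q\ge0$.

For the lower point, take $q$ if $q\ge1/\sqrt2$, and $N/q$ otherwise. This point is at most $A$, and $E_q\ge0$ there by (4).

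For the upper point, let $a=t_*^2/(1+q_*)-1$. Then
$$A=1+\Big(\frac{t^2}{1+q}-1\Big)w\le1+aw.$$
At $w_*=1-q_*$ we have $1+aw_*=(1-q_*^2)/q_*>1$. So $a>0$, and by (4) the polynomial (5) vanishes at $w_*$. Its coefficients change sign exactly once, so $w_*$ is its only positive root by Descartes' rule. It is positive at $0$, hence nonnegative on $[0,w_*]$, which contains $w$. ∎

*Proof of Theorem 6.* The location of the transition follows from Proposition 11 and Lemma 12. For the ratio, let $t$ be large and positive. The constants in this proof are absolute.

The sphere contains $(ct)^{d-1}$ points with pairwise inner products at most $1-2/t^2$. By (1), $\xi(1)-\xi(1-2/t^2)\ge ce^{-t^2/2}/t$. Sudakov's inequality gives
$$\mathsf{OPT}(t)\ge c\,e^{-t^2/4}t^{-1/2}\sqrt{\log t}.$$
On the other hand, (1) and (2) give $\xi''(1-w)\le Ce^{-t^2/2-t^2w/4}(w^{-3/2}+t^2w^{-1/2})$ for $0<w\le1$. Since $b$ is nondecreasing and $\hat q\le1/\sqrt2$,
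$$\mathsf{ALG}(t)\le4\int_{\hat q}^1\sqrt{\xi''}\le Ce^{-t^2/4}\int_0^\infty e^{-t^2w/8}(w^{-3/4}+tw^{-1/4})\,dw\le Ce^{-t^2/4}t^{-1/2}.\qquad∎$$

*Proof of Theorem 4.* At $t=0$ we have $\xi''(q)=q(1-q^2)^{-3/2}/(2\pi)$ and $\hat q=1/\sqrt2$. Substituting $q=\cos\vartheta$ and then $\tan\vartheta=v^2$,
$$\sqrt{2\pi}\,\mathsf{ALG}(0)=1+\int_0^{\pi/4}\!\sqrt{\cot\vartheta}\,d\vartheta=1+\int_0^1\frac{2\,dv}{1+v^4}=1+\frac{\pi+2\ln(1+\sqrt2)}{2\sqrt2}.$$
So $\mathsf{OPT}(0)=\mathsf{ALG}(0)=\kappa$, and Proposition 10 gives the limit.

Since $\xi_t'\le\xi_0'$ on $(-1,1)$, Sudakov–Fernique gives $\mathsf{OPT}(t)\le\kappa$ for all $t$. Choose finitely many thresholds so that every $\mu_t$ is within $\sigma^2$ of the mass of a chosen one. By (8) in Appendix A, rounding to these thresholds changes the expected supremum by at most $C\sigma\sqrt{\log(C/\sigma)}+o(1)$. Letting $\sigma\to0$ proves the claim for the supremum over all thresholds, whose variance is again $O(1/d)$. Applying the result to $-y$ as well handles $|H|$. ∎

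## 4 Identifying Non-trivial Halfspaces in the Null Hypothesis

We now show that $\mathsf{ALG}(t)$ can be approached efficiently, and then that stable algorithms cannot exceed it.

### 4.1 An Efficient Stable Algorithm

Fix $\tau\in(0,1/4)$ and let $Q=1-\tau>\hat q$. Define $\bar p(q)=q\,\xi''(\hat q)/\xi'(q)$ for $q\le\hat q$, and $\bar p(q)=1$ for $q\ge\hat q$. By the definition of $\hat q$, this function is nondecreasing and $C^1$, and $(\bar p\,\xi')'=b$. When the iterate has squared norm $q$, the algorithm will have read a fraction
$$p(q)=(1-\tau)\bar p(q)+\tau q/Q$$
of the sample. Note that $p(0)=0$, $p(Q)=1$, $p'\ge\tau$ and $(p\xi')'\ge(1-\tau)b$.

Let $L=d+\lceil n/\sqrt d\,\rceil$, $\delta=Q/L$, $q_j=j\delta$ and $n_j=\lfloor np(q_j)\rfloor$. At step $j$, the *old* examples are $I_j=[n_j]$ and the *fresh* ones are $J_j=I_{j+1}\setminus I_j$. We have $n\delta\to\infty$, $n\delta\le\sqrt d$, and $|J_j|=(p'(q_j)+o(1))n\delta$ uniformly in $j$. Put
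$$\sigma_j^2=p'(q_j)\xi'(q_j),\quad s_j^2=p(q_j)\xi''(q_j),\quad r_j^2=\sigma_j^2+s_j^2,\quad\lambda_j=r_j+s_j^2/r_j .$$
These numbers are bounded, $\sigma_j\ge c$, and $\lambda_j-2s_j=(r_j-s_j)^2/r_j\ge c$. Let $\varphi_j(x)=1/(\lambda_j-x)$ for $|x|\le s_j+\lambda_j/2$, and $\varphi_j(x)=0$ otherwise. Finally, define
$$M_N(m)=\frac1{\sqrt{nd}}\sum_{i\le N}y_i\,\partial_z^2F(\|m\|^2,\langle m,x_i\rangle)\,(x_ix_i^\top-I_d).$$

**Algorithm.** Start at $m_0=0$. For $j=0,\dots,L-1$:

1. Let $\beta_i=y_i\,\partial_zF(q_j,\langle m_j,x_i\rangle)$ for $i\in I_{j+1}$.
2. Using only old examples, choose a $(d-2)$-dimensional subspace $W$ orthogonal to $m_j$ and to $\sum_{i\in I_j}\beta_ix_i$.
3. Let $M$ be the compression of $M_{n_j}(m_j)$ to $W$. Let $g$ be the projection of $(nd\delta)^{-1/2}\sum_{i\in J_j}\beta_ix_i$ onto $W$.
4. Let $v_j=\varphi_j(M)g/\|\varphi_j(M)g\|$, or any unit vector in $W$ if the denominator vanishes. Set $m_{j+1}=m_j+\sqrt\delta\,v_j$.

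Output $u=m_L/\sqrt Q$.

Since $v_j\perp m_j$, we have $\|m_j\|^2=q_j$, so $u$ is a unit vector. Each of the $O(n)$ steps takes $O(nd^2)$ operations and one eigendecomposition.

The iterate depends on the old examples, so we need to control the spectrum of $M_N(m)$ at all $m$ at once. Let $\mathrm{sc}(s^2)$ be the semicircle law of variance $s^2$, supported on $[-2s,2s]$. The next lemma is proved in Appendix B.

**Lemma 13 (Uniform Semicircle Law).** Suppose $\log n=o(d)$. The supremum, over $N\le n$ and $\|m\|^2\le Q$, of the Lévy distance between the empirical spectral law of $M_N(m)$ and $\mathrm{sc}(\frac Nn\xi''(\|m\|^2))$ tends to $0$ in probability.

*Proof of Theorem 5(b).* **Expansion.** By Taylor's theorem and the heat equation, the quantity
$$D=F(q+\delta,z+\sqrt\delta w)-F(q,z)-\sqrt\delta\,w\,\partial_zF(q,z)$$
satisfies
$$|D|\le C\delta(1+w^2),\qquad \Big|D-\frac\delta2(w^2-1)\,\partial_z^2F(q,z)\Big|\le C\delta^{3/2}(1+|w|^3).$$
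Take $w=\langle v_j,x_i\rangle$. Use the first bound for fresh examples and the second for old ones. The linear term of the old examples vanishes by the choice of $W$. With $\Lambda_j=\langle g,v_j\rangle+\frac12v_j^\top Mv_j$, we obtain
$$H_{I_{j+1}}(m_{j+1})-H_{I_j}(m_j)=H_{J_j}(m_j)+\delta\Lambda_j+\mathrm{err}_j.\tag6$$

Chevet's inequality and Gaussian concentration give
$$\mathbb E\sup_{\|v\|=1}\sum_{i\le n}|\langle v,x_i\rangle|^3\le C(n+d^{3/2}),\qquad \mathbb E\sup_{\|v\|=1}\sum_{i\in J_j}\langle v,x_i\rangle^2\le Cd .$$
Since $\delta\le\min(1/d,\sqrt d/n)$,
$$\sum_j\mathbb E|\mathrm{err}_j|\le C\,\frac{d+\sqrt\delta\,(n+d^{3/2})}{\sqrt{nd}}\le C\big(\sqrt{d/n}+d^{-1/4}\big)\to0 .$$
The terms $H_{J_j}(m_j)$ are martingale differences, and their sum has variance at most $1/d$.

**Gain per step.** By Lemma 13 and eigenvalue interlacing, there is $\epsilon_d\to0$ with the following property. If $\mathcal E_j$ is the event that the spectral law of $M$ at step $j$ is within $\epsilon_d$ of $\mathrm{sc}(s_j^2)$, then $\Pr[\bigcap_j\mathcal E_j]\to1$.

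Condition on old examples for which $\mathcal E_j$ holds. As $W\perp m_j$, the projections of the fresh $x_i$ onto $W$ are independent of their weights $\beta_i$. Thus $g=\hat\sigma\gamma/\sqrt d$, where $\gamma$ is standard Gaussian in $W$ and independent of
$$\hat\sigma^2=\frac1{n\delta}\sum_{i\in J_j}\beta_i^2>0.$$
By (3) and Chebyshev's inequality, $\hat\sigma^2=\sigma_j^2+o_P(1)$. This estimate and the following ones are uniform in $j$ and in the conditioning.

The functions $\varphi_j$, $\varphi_j^2$ and $x\varphi_j^2$ are uniformly bounded, and uniformly Lipschitz on a fixed-size neighborhood of $[-2s_j,2s_j]$. For each of them, the form $\gamma^\top\psi(M)\gamma/d$ has mean $\int\psi\,d\mathrm{sc}(s_j^2)+o(1)$ and variance $O(1/d)$. The Stieltjes transform of the semicircle law and its derivative give
$$\int\varphi_j=\frac1{r_j},\qquad\int\varphi_j^2=\frac1{r_j^2-s_j^2}=\frac1{\sigma_j^2},\qquad\int x\varphi_j^2=\frac{\lambda_j}{\sigma_j^2}-\frac1{r_j}.$$
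Hence $\|\varphi_j(M)g\|=1+o_P(1)$, and
$$\Lambda_j=\frac{\sigma_j^2}{r_j}+\frac12\Big(\lambda_j-\frac{\sigma_j^2}{r_j}\Big)+o_P(1)=r_j+o_P(1).$$
Also $\Lambda_j\ge-\lambda_j/2$ almost surely, because $\varphi_j(M)g\neq0$ and $\varphi_j$ is nonnegative and supported in $[-\lambda_j,\lambda_j]$. So $\max_j\mathbb E[\mathbb 1_{\mathcal E_j}(r_j-\Lambda_j)_+]\to0$.

Summing (6), and using $r_j^2=(p\xi')'(q_j)$, we get
$$H(m_L)\ge\int_0^Q\sqrt{(p\xi')'}-o_P(1).$$
Since $\|u-m_L\|\le\tau$, Lemma 7 yields
$$H(u)\ge\sqrt{1-\tau}\int_0^{1-\tau}\sqrt b-\omega(\tau)-o_P(1).$$
For small $\tau$, this is the claimed bound.

**Stability.** Run the algorithm on $S$ and $S^\theta$, marking the second run with primes. The iterates agree up to the last index $j$ with $n_j\le\lfloor\theta n\rfloor$, and $q_j\to p^{-1}(\theta)$. The next step changes their inner product by $O(\sqrt\delta)$. At each later step $l$, the two fresh batches are independent, and the inner product changes by
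$$\sqrt\delta\,\big(\langle v_l,m_l'\rangle+\langle m_l,v_l'\rangle\big)+\delta\langle v_l,v_l'\rangle .$$
Condition on both sets of old examples, and suppose $\mathcal E_l\cap\mathcal E_l'$ holds. The vector $v_l$ is odd in $\gamma$, so it has mean zero. For any fixed $a\in\mathbb B$,
$$\mathbb E\langle v_l,a\rangle^2\le\Pr\big[\|\varphi_l(M)\gamma\|^2<cd\big]+C/d=o(1).$$
The same holds for $v_l'$. Thus the changes, multiplied by $\mathbb 1_{\mathcal E_l\cap\mathcal E'_l}$, are martingale differences of variance $o(\delta)$, and their sum is $o_P(1)$. The algorithm is therefore stable, with $\chi(\theta)=p^{-1}(\theta)/Q$. ∎

### 4.2 Hardness for Stable Algorithms

We follow the conditional mean of the output as the examples are revealed. Independent continuations from a common prefix form the following configuration. A tuple $(m,m^1,\dots,m^k)$ is a *$(q,q')$-star* if $\|m\|^2=q$ and the vectors $w_a=m^a-m$ have squared norm $q'-q$ and are orthogonal to $m$ and to one another.

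**Lemma 14 (Gain of a Star).** Fix $0\le q\le q'<1$ and $0\le\theta\le\theta'\le1$. Let $I,J_1,\dots,J_k$ be disjoint sets of at most $n$ i.i.d. examples each, with $|I|/n\to\theta$ and $|J_a|/n\to\theta'-\theta$. There are numbers $\epsilon_k\to0$ such that, for each fixed $k$,
$$\limsup_d\ \mathbb E\sup_{\text{stars}}\ \frac1k\sum_{a=1}^k\big(H_{I\cup J_a}(m^a)-H_I(m)\big)\le\sqrt{(q'-q)\big(\theta'\xi'(q')-\theta\xi'(q)\big)}+\epsilon_k .$$

*Proof.* By Lemma 8, we may instead bound the supremum of
$$Y=\frac1k\sum_a\Big(\sqrt\theta\,\big(G_0(m+w_a)-G_0(m)\big)+\sqrt{\theta'-\theta}\,G_a(m+w_a)\Big).$$
Let $\Delta=q'-q$, and first fix $m$. For $w\perp m$ with $\|w\|^2=\Delta$, the process $G_0(m+w)-G_0(m)$ has covariance $(\xi(q+\langle w,w'\rangle)-\xi(q))/d$. The Taylor coefficients of $\xi$ at $q$ are nonnegative. So in law this process is $\sqrt{\xi'(q)/d}\,\langle\gamma,w\rangle+\tilde G(w)$, with $\gamma$ standard Gaussian and $\tilde G$ independent of $\gamma$.

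Since $\|\frac1k\sum_aw_a\|=\sqrt{\Delta/k}$, the linear part contributes $O(k^{-1/2})$ to $\mathbb E\sup Y$. Each remaining summand $\sqrt\theta\,\tilde G(w)+\sqrt{\theta'-\theta}\,G_a(m+w)$ has covariance $\Xi(\langle w,w'\rangle)/d$, where
$$\Xi(r)=\theta'\xi(q+r)-\theta\xi(q)-\theta\xi'(q)r .$$
This series has nonnegative coefficients, so $\Xi(\Delta)-\Xi(r)\le\Xi'(\Delta)(\Delta-r)$ for $|r|\le\Delta$. Sudakov–Fernique comparison with a linear process bounds the expected supremum of each summand by $\sqrt{\Delta\,\Xi'(\Delta)}$. This is the main term.

Now let $m$ vary. On every star,
$$\mathrm{Var}\,Y=\frac{\theta(\xi(q')-\xi(q))+(\theta'-\theta)\xi(q')}{kd}\le\frac1{kd}.$$
So for fixed $m$, the supremum is sub-Gaussian about its mean with variance proxy $1/(kd)$. Maximizing over a $(1/k)$-net of at most $(3k)^d$ directions for $m$ adds at most $\sqrt{2\log(3k)/k}$. Any star can be rotated so that $m$ points in a net direction, moving each vector by at most $1/k$. By Lemma 7, this costs at most $3\omega(1/k)$. ∎

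*Proof of Theorem 5(c).* Let $\mathcal F_\theta$ be generated by the internal randomness and the first $\lfloor\theta n\rfloor$ examples. Put $m_\theta=\mathbb E[\mathcal A(S)\mid\mathcal F_\theta]$ and $H_\theta=H_{[\lfloor\theta n\rfloor]}$.

**One increment.** Fix $\theta\le\theta'$, and set $q=\chi(\theta)$ and $q'=\chi(\theta')$. Draw $k$ independent continuations of the sample given $\mathcal F_\theta$, and let $m^1,\dots,m^k$ be the resulting copies of $m_{\theta'}$.

Each of $\|m_\theta\|^2$, $\langle m_\theta,m^a\rangle$ and $\langle m^a,m^{a'}\rangle$ with $a\ne a'$ is a conditional expectation of a copy of $\langle\mathcal A(S),\mathcal A(S^\theta)\rangle$. Hence each converges to $q$ in $L^1$. Likewise $\|m^a\|^2\to q'$. In particular, $\chi$ is nonnegative and nondecreasing, and $\|m_{\theta'}-m_\theta\|^2\to q'-q$.

The Gram matrix of $(m_\theta,m^1,\dots,m^k)$ thus converges to that of a $(q,q')$-star. By polar decomposition and continuity of the matrix square root, the tuple is within $o_P(1)$ of an exact star.

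Suppose $q'<1$. Let $Z=H_{\theta'}(m_{\theta'})-H_\theta(m_\theta)$, with conditionally independent copies $Z^1,\dots,Z^k$. By Jensen's inequality,
$$\Pr[Z>z]^k\le\Pr[Z^1,\dots,Z^k>z]\le\Pr\Big[\frac1k\sum_aZ^a>z\Big].$$
If $z$ exceeds the main term of Lemma 14 and $k$ is a large enough constant, the right side tends to $0$, by Lemmas 7 and 14 and the variance bound. Therefore
$$H_{\theta'}(m_{\theta'})-H_\theta(m_\theta)\le\sqrt{(q'-q)\big(\theta'\xi'(q')-\theta\xi'(q)\big)}+o_P(1).\tag7$$

**Summing the increments.** Fix small $\tau,\delta>0$. If $\chi(0)\ge1-\tau$, let $L=0$ and $\theta_0=0$. Otherwise, use continuity and $\chi(1)=1$ to choose $0=\theta_0<\dots<\theta_L$ such that $q_j=\chi(\theta_j)$ satisfies $q_L=1-\tau$ and $q_j-q_{j-1}\le\delta$.

In both cases $\|\mathcal A(S)-m_{\theta_L}\|\le2\sqrt\tau$ with probability $1-o(1)$. The examples after position $\lfloor\theta_Ln\rfloor$ are independent of $m_{\theta_L}$, so they contribute $O_P(d^{-1/2})$ to $H(m_{\theta_L})$. With $U_j=\theta_j\xi'(q_j)$, Lemma 7 and (7) give
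$$H(\mathcal A(S))\le\omega(2\sqrt\tau)+\sum_{j=1}^L\sqrt{(q_j-q_{j-1})(U_j-U_{j-1})}+o_P(1).$$
Let $\zeta_j=b(q_j)^{-1/2}$. By the AM–GM inequality, the sum is at most
$$\frac12\sum_j(q_j-q_{j-1})\sqrt{b(q_j)}+\frac12\sum_j\zeta_j(U_j-U_{j-1}).$$
The first sum is an upper Riemann sum of a monotone function, so it is at most $\mathsf{ALG}(t)+\delta\sqrt{b(1-\tau)}$.

For the second, $U_0=0$ and the $\zeta_j$ are nonincreasing. By summation by parts, the sum is nondecreasing in each $U_j$ with $j\ge1$. Put $\tilde q_0=0$ and $\tilde q_j=\max(q_j,\hat q)$ for $j\ge1$. Then $U_j\le\xi'(\tilde q_j)=\int_0^{\tilde q_j}b$ for $j\ge1$, and so
$$\sum_j\zeta_j(U_j-U_{j-1})\le\sum_j\zeta_j\int_{\tilde q_{j-1}}^{\tilde q_j}b\le\int_0^1\sqrt b=\mathsf{ALG}(t).$$
Choosing $\tau$ and then $\delta$ small completes the proof. ∎

## 5 Future Work

The most immediate question is whether the gap above $t_*$ holds against all polynomial-time algorithms under an assumption such as LWE. A second is whether the Gaussian is extremal: can some feature distribution give halfspaces a Rademacher constant larger than $2\kappa$? Finally, at $t=0$ the concavity condition is tight at $\hat q$. Lower-order terms may therefore decide whether homogeneous halfspaces have a small algorithmic gap at large but fixed $n/d$.

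## A Omitted Proofs of Section 2

**Fact 15 (Local Maximal Inequality; Corollary 5.1 of [CCK14]).** Let $\mathcal G$ be a suitably measurable class of mean-zero functions, bounded by $B$, with second moments at most $\sigma^2\le B^2$. Suppose that for every probability measure $\nu$ and every $\epsilon\in(0,1]$, its $L^2(\nu)$ covering number at radius $\epsilon B$ is at most $(A/\epsilon)^v$, where $A\ge e$ and $v\ge1$. Then, for i.i.d. inputs $Z_i$ and an absolute constant $C$,
$$\mathbb E\sup_{h\in\mathcal G}\Big|\sum_{i\le n}h(Z_i)\Big|\le C\Big(\sigma\sqrt{nv\log(AB/\sigma)}+vB\log(AB/\sigma)\Big).$$

*Proof of Lemma 7.* Write $f^t$ to display the threshold. For $\sigma\le1$, let $\mathcal G_\sigma$ consist of those functions $y\,(f^t(\langle u,x\rangle)-f^{t'}(\langle u',x\rangle))$ whose second moment is at most $\sigma^2$, in dimension $d$ or $d+1$. Halfspaces have VC dimension $O(d)$, so the covering numbers are at most $(C/\epsilon)^{Cd}$ [Ver18, §8.3]. For $|I|\le n$, Fact 15 and $d/n\to0$ give
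$$\limsup\ \frac1{\sqrt{nd}}\,\mathbb E\sup_{h\in\mathcal G_\sigma}\Big|\sum_{i\in I}h(x_i,y_i)\Big|\le C\sigma\sqrt{\log(C/\sigma)}.\tag8$$

Lift $m\in\mathbb B$ to $\tilde m=(m,\sqrt{1-\|m\|^2})\in\mathbb S^d$, and append an independent Gaussian coordinate to each $x_i$. Then $H_I(m)$ is the conditional expectation of the lifted process at $\tilde m$. If $\|m-m'\|\le\rho\le1$, then $\|\tilde m-\tilde m'\|^2\le\rho^2+2\rho$, so $\langle\tilde m,\tilde m'\rangle\ge1-2\rho$. The corresponding difference of functions has second moment at most
$$2\big(\xi(1)-\xi(1-2\rho)\big)\le\frac1\pi\arccos(1-2\rho)\le\sqrt\rho .$$
Jensen's inequality and (8) with $\sigma=\rho^{1/4}$ prove the claim for $H_I$. The same calculation, together with $4\xi(1)\le1$, gives
$$d\cdot\mathbb E\big(G(m)-G(m')\big)^2=\mathbb E(f_m-f_{m'})^2\le\|m-m'\|^{1/2}.\tag9$$
The claim for $G$ follows from Dudley's inequality. ∎

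*Proof of Lemma 8.* We use Lindeberg's method, as in [Cha06]. Choose a $\rho$-net $T'\subseteq T$, for the maximum of the $r$ Euclidean distances, of size at most $(3/\rho)^{rd}$. By Lemma 7, replacing $T$ by $T'$ changes both expectations by at most $C\omega(\rho)+o(1)$. Next replace $\max_{a\in T'}V_a$ by $(\beta d)^{-1}\log\sum_ae^{\beta dV_a}$. This costs at most $r\log(3/\rho)/\beta$.

The empirical process is $(nd)^{-1/2}$ times a sum of $O(n)$ independent centered vectors $Z=(Z_a)_{a\in T'}$ with bounded coordinates. Replace them one at a time by Gaussian vectors with the same covariance.

Consider one replacement, and let $\nu$ be the Gibbs measure on $T'$ formed from the other summands. The summand contributes $(\beta d)^{-1}\psi(\lambda)$, where $\psi(s)=\log\nu(e^{sZ})$ and $\lambda=\beta\sqrt{d/n}$. The expectations of $\psi'(0)$ and $\psi''(0)$ depend only on the first two moments of $Z$, so they do not change.

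The derivative $\psi'''(s)$ is a third central moment under the tilted measure. Since $1/\nu(e^{sZ})\le\nu(e^{-sZ})$, for $|s|\le1$ we have
$$|\psi'''(s)|\le8\,\nu\big(|Z|^3e^{|Z|}\big)\,\nu\big(e^{|Z|}\big).$$
The right side has bounded expectation, by Cauchy–Schwarz and Jensen. Indeed, $Z$ is independent of $\nu$, and each coordinate is either bounded or Gaussian with bounded variance.

The total error is thus $O(n\lambda^3/(\beta d))=O(\beta^2\sqrt{d/n})$. After all replacements, $H_{I_l}$ has become $\sqrt{|I_l|/n}\,G_l$, and $\mathbb E\sup|G_l|$ is bounded. Let $d\to\infty$, then $\beta\to\infty$, then $\rho\to0$. ∎

## B A Uniform Semicircle Law

For a single matrix with unit weights, the limit is due to Bai and Yin [BY88]. We need a failure probability small enough for a union bound over $m$.

*Proof of Lemma 13.* Fix a nonreal $z$, and let $\mathfrak s(M)=\frac1d\mathrm{tr}(M-z)^{-1}$. Convergence of Stieltjes transforms on a countable dense set of $z$ characterizes weak convergence to a probability measure, and the semicircle laws of bounded variance form a compact set. So it suffices to prove uniform convergence of $\mathfrak s$ for each fixed $z$.

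**Deterministic weights.** Let $M=(nd)^{-1/2}\sum_{i\le n}a_iZ_i$, with $|a_i|\le C$ and $Z_i=x_ix_i^\top-I_d$. Each $Z_i$ has the same mean and covariance as a GOE matrix with unit off-diagonal variance. Both satisfy $\mathbb E\|Z\|_F^3\le Cd^3$.

Replace the $Z_i$ by independent GOE matrices one at a time. Let $\epsilon=a_i/\sqrt{nd}$, and let $\mathcal R_\epsilon$ and $\mathcal R$ be the resolvents with and without the $i$th summand. Then
$$\mathcal R_\epsilon=\mathcal R-\epsilon\mathcal RZ\mathcal R+\epsilon^2(\mathcal RZ)^2\mathcal R-\epsilon^3(\mathcal RZ)^3\mathcal R_\epsilon .$$
The first three terms keep their expectations, and the last has trace at most $C|\epsilon|^3\|Z\|_F^3$ in absolute value. So $\mathbb E\mathfrak s(M)$ changes in total by $O(nd^2/(nd)^{3/2})=O(\sqrt{d/n})$. By Wigner's theorem, $\mathbb E\mathfrak s(M)$ is within $o(1)$ of the transform $\mathfrak s_a$ of $\mathrm{sc}(\frac1n\sum_ia_i^2)$, uniformly in the weights.

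On the set $\{\|X\|\le3\sqrt n\}$, which has probability $1-o(1)$,
$$|\mathfrak s(M)-\mathfrak s(M')|\le Cd^{-1/2}\|M-M'\|_F\le Cd^{-1}\|X-X'\|_F .$$
Extend the real and imaginary parts to bounded functions of all $X$ with this Lipschitz constant. This changes their means by $o(1)$. For fixed $\eta>0$ and large $d$, Gaussian concentration gives
$$\Pr\big[\|X\|\le3\sqrt n,\ |\mathfrak s(M)-\mathfrak s_a|>\eta\big]\le4e^{-c\eta^2d^2}.\tag{10}$$

**One point.** Fix $N$ and $m$. Let $a_i(m)=\mathbb 1[i\le N]\,y_i\,\partial_z^2F(\|m\|^2,\langle m,x_i\rangle)$. Compressing $M_N(m)$ to a hyperplane orthogonal to $m$ changes $\mathfrak s$ by $O(1/d)$, by interlacing. The projected examples are independent of the weights, so (10) applies conditionally, in dimension $d-1$. By (3) and Hoeffding's inequality, $\frac1n\sum_ia_i(m)^2$ is within $\eta$ of $\frac Nn\xi''(\|m\|^2)$ except with probability $2e^{-c\eta^2n}$.

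**All points.** Take a union bound over $N$ and over a $(d/n)$-net of $\{\|m\|^2\le Q\}$. It succeeds because
$$\log(n+1)+d\log(3n/d)=o(\min(n,d^2)).$$
Finally, with probability $1-o(1)$ we have $\|X\|\le3\sqrt n$ and $\max_i\|x_i\|^2\le4d$. On this event, $\sum_i|a_i(m)-a_i(m')|\le Cn\|m-m'\|$. Writing $\|\cdot\|_1$ for the nuclear norm,
$$|\mathfrak s(M_N(m))-\mathfrak s(M_N(m'))|\le\frac Cd\,\|M_N(m)-M_N(m')\|_1\le C\sqrt{n/d}\,\|m-m'\| .$$
This is $o(1)$ when $\|m-m'\|\le d/n$. The target variance is Lipschitz in $m$, so the convergence extends from the net to all of $\{\|m\|^2\le Q\}$. ∎
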